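\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[ruled,linesnumbered]{algorithm2e}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\BO}{\mathcal{O}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\clip}{\operatorname{clip}}
\newcommand{\sign}{\operatorname{sign}}
\newcommand{\norm}[1]{\lVert#1\rVert}

\title{Complexity of finding weak sharp minima under deterministic noise:\\ the exact threshold of tractability}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent Weak sharp minima tolerate persistent errors. Subgradient methods still converge when every subgradient has a Euclidean error $\delta$ below the sharpness modulus $\sigma$, and the inexact Proximal Point Algorithm has the same threshold. We determine what remains of this property when the error is bounded in an $\ell_p$ norm, as it is under coordinatewise rounding. The answer is given by Franchetti's constant $C_p\in[1,2]$, the norm of the centering map $Y\mapsto Y-\E Y$ on $L_p$. For $\delta<\sigma/C_p$, a restarted proximal point scheme comes within $\epsilon$ of the optimal set in $\R^n$ with $\BO(n\log(1/\epsilon))$ subgradients. For $\sigma/C_p<\delta<\sigma$, the problem remains solvable on every compact domain, but every randomized method needs $2^{\Omega(n)}$ subgradients ($2^{\Omega(\sqrt n)}$ if $p=\infty$). This holds at constant accuracy and with Lipschitz constant $2\sigma$. Hence, for every $p\ne2$, there is a range of noise levels in which convex minimization is well posed but intractable. For coordinatewise errors this range is $\sigma/2<\delta<\sigma$. The proof disguises a Brouwer fixed point problem as the noisy subgradient field of a sharp convex function. The results extend to local H\"olderian growth.
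\end{abstract}

\section{Introduction}

We consider the convex problem
\begin{equation}\label{problem}
F^*=\min_{x\in\R^n}\ \{F(x):=f(x)+\iota_Q(x)\},
\end{equation}
where $\iota_Q$ is the indicator of a known closed convex set $Q$. The convex function $f:\R^n\to\R$ is accessible only through approximate subgradients. Given $p\in[1,\infty]$, a \emph{$\delta$-oracle} answers a query $x\in Q$ with a vector $\tilde g(x)$ such that
\begin{equation}\label{oracle}
\norm{\tilde g(x)-g}_p\le\delta\qquad\text{for some } g\in\partial f(x).
\end{equation}
The error does not decay with time and cannot be averaged out. The case $p=\infty$ describes rounding to a grid, or partial derivatives computed to a common tolerance. Distances are measured in the dual norm $\ell_q$, where $1/p+1/q=1$. The optimal set $X^*$ consists of weak sharp minima \cite{BF93} if, for some $\sigma_F>0$,
\[
\text{WSM:}\qquad F(x)-F^*\ge\sigma_F\dist_{X^*}(x)\qquad\forall x\in Q.
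\]

Polyak \cite{Pol87} called sharp minima \emph{superstable}. If we add to $F$ a function with Lipschitz constant below $\sigma_F$, all minimizers of the sum lie in $X^*$. For $p=2$ this fact has an algorithmic counterpart. Polyak \cite{Pol78} and Nedi\'c and Bertsekas \cite{NB10} proved that the Subgradient Method converges to $X^*$ whenever $\delta<\sigma_F$. P\u atra\c scu and Irofti \cite{PI21,PI22} found the same threshold for the Inexact Proximal Point Algorithm (IPPA), extending the finite termination theorem of Ferris \cite{Fer91}. They also analyzed IPPA under H\"olderian growth of order $\gamma\ge1$. We need this condition only within the target distance $\epsilon$:
\[
\gamma\text{-HG}(\epsilon):\qquad F(x)-F^*\ge\sigma_F\dist_{X^*}^\gamma(x)\qquad\forall x\in Q\text{ with }\dist_{X^*}(x)\le\epsilon.
\]
With exact subgradients, optimal methods under growth conditions are well understood \cite{YL18,JM20,RdA20}, even when the constants are unknown \cite{JTZ26}.

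Superstability holds in every norm, so one may expect the threshold $\delta<\sigma_F$ to hold for every $p$. The results above do not give this. For $p=\infty$, converting the error to the Euclidean norm leads to the requirement $\delta<\sigma_F/\sqrt n$. Analyses that allow general norms \cite{dA08,DGN14,FGV21,GGD23} bound the effect of the noise on a ball of radius $R$ by a constant multiple of $\delta R$. Combined with restarts, they give convergence when $\delta$ is a small enough fraction of $\sigma_F$. To our knowledge, neither the best fraction nor the complexity above it was known.

Exponential lower bounds are known for convex minimization from perturbed \emph{function values} \cite{SV15,RL16}, where the tolerable error shrinks with the dimension. They are also known for Brouwer fixed points, by the work of Hirsch, Papadimitriou and Vavasis \cite{HPV89} and its Euclidean version due to Rubinstein \cite{Rub16}. We show that the difficulty of Brouwer's problem enters \eqref{problem} at a precise noise level that does not depend on the dimension.

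\medskip\noindent\textbf{Contributions.} Let $\theta=\delta/(\sigma_F\epsilon^{\gamma-1})$, which equals $\delta/\sigma_F$ under WSM. Let $C_p$ be the constant defined in \eqref{Cp} below.

\smallskip\noindent\textit{Below the threshold.} For $\theta<1/C_p$, a restarted IPPA with an $\ell_q$ proximal term needs $\BO(n\log(1/\epsilon))$ oracle calls (Theorem \ref{th:upper}). The weight of the proximal term is chosen to offset the worst possible error.

\smallskip\noindent\textit{Above the threshold.} Our main result is that no efficient method tolerates more noise. For $1/C_p<\theta<1$, the oracle still contains enough information to solve the problem on any compact $Q$ (Theorem \ref{th:exhaustive}). However, every randomized method needs $2^{\Omega(n)}$ calls, or $2^{\Omega(\sqrt n)}$ if $p=\infty$ (Theorem \ref{th:lower}). Among the $\ell_p$ norms, the classical threshold is therefore attainable efficiently only for $p=2$.

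\smallskip\noindent\textit{A reduction.} Every Lipschitz self-map of the cube yields, away from its fixed points, a valid oracle for a sharp convex function (Lemma \ref{le:key}). The map need not have any monotonicity.

\subsection{Notations and preliminaries}

We assume that $X^*\neq\emptyset$ and that $\norm g_p\le L$ for all $g\in\partial f(x)$ and $x\in Q$. A point $x\in Q$ is \emph{$\epsilon$-suboptimal} if $\dist_{X^*}(x)\le\epsilon$. A \emph{method} knows $Q$ and all constants, queries the oracle adaptively, may use randomness, and returns a point of $Q$. Its complexity is its number of oracle calls. Exact values of $f$ are not available.

We write $\clip_A$ for coordinatewise truncation to $[-A,A]$, and $v_+,v_-\ge0$ for the positive and negative parts of a vector $v$. Besides Brouwer's theorem and the minimax theorem, we use two classical inequalities. By Gr\"unbaum's inequality \cite{Gru60}, a halfspace whose boundary passes through the centroid of a convex body contains at most a fraction $1-1/e$ of its volume. By Hoeffding's inequality, the mean of $r$ independent centered variables with values in $[-a,a]$ exceeds $s>0$ with probability at most $\exp(-rs^2/(2a^2))$.

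\smallskip\noindent\textit{Paper structure.} Section \ref{sec:growth} introduces $C_p$. Section \ref{sec:alg} presents the algorithm and its complexity. Section \ref{sec:above} states the results above the threshold, and Section \ref{sec:hard} builds the hard problems. All proofs are in the appendices.

\section{H\"olderian growth and the centering constant}\label{sec:growth}

The growth condition enters our results through two numbers,
\[
\sigma:=\sigma_F\epsilon^{\gamma-1},\qquad \theta:=\delta/\sigma .
\]
Increasing $L$ if necessary, we assume $L\ge\sigma$.

\begin{lemma}\label{le:growth}
Under $\gamma$-HG$(\epsilon)$, we have $F(x)-F^*\ge\sigma\dist_{X^*}(x)$ whenever $\dist_{X^*}(x)\ge\epsilon$.
\end{lemma}
\begin{proof} See Appendix A. \end{proof}

In particular, $1$-HG$(\epsilon)$ is the same as WSM. Conversely, WSM with modulus $\sigma$ implies $\gamma$-HG$(\epsilon)$ with $\sigma_F=\sigma\epsilon^{1-\gamma}$. It is therefore enough to prove lower bounds under WSM.

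The noise enters through the constant
\begin{equation}\label{Cp}
C_p:=\sup_Y\frac{\norm{Y-\E Y}_{L_p}}{\norm{Y}_{L_p}},
\end{equation}
where $Y$ ranges over the nonzero real random variables with finitely many values. Centering is self-adjoint, so $C_p=C_q$. One has $C_1=C_\infty=2$. For $1<p<\infty$, Franchetti \cite{Fra90} proved that
\[
C_p=\max_{0<t<1}\big(t^{p-1}+(1-t)^{p-1}\big)^{1/p}\big(t^{q-1}+(1-t)^{q-1}\big)^{1/q};
\]
see also \cite{Mor09,SS20}. Thus $1\le C_p\le2$, and $C_p=1$ only for $p=2$.

For $1<q<\infty$, our proximal term is
\[
\omega(x):=\frac{\kappa}{q^2C_p^{q-1}}\norm x_q^q,\qquad\text{where}\quad\kappa:=\inf_{z>1}\frac{C_p^qz^q-(z-1)^q}{z-1}.
\]
For $q\in\{1,\infty\}$ we set $\omega:=0$. Note that $\omega(x)=\frac12\norm x_2^2$ when $q=2$.

\begin{lemma}\label{le:omega}
For all $x,z$ in the unit ball of $\ell_q$,
\[
\norm{z-x}_q+\langle\nabla\omega(x),z-x\rangle\le C_p\qquad\text{and}\qquad\norm{\nabla\omega(x)}_p\le6 .
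\]
\end{lemma}
\begin{proof} See Appendix A. \end{proof}

If $z$ is a solution, an error of unit size at $x$ can change the subgradient inequality by $\norm{z-x}_q$, which may be as large as $2$. The proximal term lowers this loss to $C_p$. The proof is the usual passage from a moment inequality to a pointwise one, and it uses two-point distributions as in \cite{Mor09}.

\section{Restarted Inexact Proximal Point Algorithm in $\ell_q$}\label{sec:alg}

Let $\theta<1/C_p$ and $\Delta:=1-C_p\theta$. Epoch $t$ starts from $x^t\in Q$ with a bound $R_t\ge\dist_{X^*}(x^t)$. It treats the proximal subproblem
\[
\min_{z\in Q,\ \norm{z-x^t}_q\le R_t}\ f(z)+\delta R_t\,\omega\Big(\frac{z-x^t}{R_t}\Big).
\]
For $p=2$ this is a proximal step with stepsize $R_t/\delta$, restricted to a ball. The inner routine is the center of gravity method. Since we cannot compare function values, we average its points with the weights of an accuracy certificate, following Nemirovski, Onn and Rothblum \cite{NOR10}.

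\begin{algorithm}[ht]
\caption{Restarted IPPA in $\ell_q$ $(x^0,R_0,\epsilon,N)$}\label{alg}
$t:=0$\;
\While{$R_t>\epsilon$}{
$W_0:=\{z\in Q:\norm{z-x^t}_q\le R_t\}$\;
\For{$i=1,\dots,N$}{
$z^i:=$ centroid of $W_{i-1}$ in its affine hull\;
$\Phi_i:=\tilde g(z^i)+\delta\nabla\omega\big((z^i-x^t)/R_t\big)$\;
$W_i:=\{z\in W_{i-1}:\langle\Phi_i,z-z^i\rangle\le0\}$\;
}
choose $\lambda$ in the unit simplex minimizing $\operatorname{res}(\lambda):=\max_{z\in W_0}\sum_i\lambda_i\langle\Phi_i,z^i-z\rangle$\;
$x^{t+1}:=\sum_i\lambda_iz^i$,\quad $R_{t+1}:=(1-\Delta/2)R_t$,\quad $t:=t+1$\;
}
\Return $x^t$
\end{algorithm}

The following standard estimate holds for arbitrary vectors $\Phi_i$, so the noise does not affect it.

\begin{lemma}\label{le:inner}
If $|\langle\Phi_i,z-z'\rangle|\le V$ for all $i$ and all $z,z'\in W_0$, then $\min_\lambda\operatorname{res}(\lambda)\le Ve^{-N/(3n)}$.
\end{lemma}
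\begin{proof} See Appendix A. \end{proof}

\begin{theorem}\label{th:upper}
Assume $\gamma$-HG$(\epsilon)$ and $\theta<1/C_p$. Let $x^0\in Q$ and $R_0\ge\max\{\epsilon,\dist_{X^*}(x^0)\}$, and put
\[
N=\Big\lceil3n\ln\frac{4(L+7\delta)}{\Delta\sigma}\Big\rceil .
\]
For every $\delta$-oracle, Algorithm \ref{alg} returns an $\epsilon$-suboptimal point after at most $N\lceil\frac2\Delta\ln\frac{R_0}\epsilon\rceil$ calls.
\end{theorem}
\begin{proof} See Appendix A. \end{proof}

\begin{remark}\label{re:md}
The proof uses only the bound $\operatorname{res}(\lambda)\le\Delta\sigma R_t/2$, so other inner routines can be substituted. Cutting plane methods with cheaply computable certificates are given in \cite{NOR10,GGD23}. Mirror descent \cite{NY83} needs $\BO((L/(\Delta\sigma))^{\max\{2,q\}})$ calls per epoch for $1<q<\infty$, independently of $n$. For $q=1$ it needs $\BO((L/(\Delta\sigma))^2\log n)$. With $\omega=0$, the proof of Theorem \ref{th:upper} works in any norm for $\theta<1/2$.
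\end{remark}

\begin{remark}
Suppose WSM holds and $X^*=\{x^*\}$. Then $\langle\tilde g(z),z-x^*\rangle\ge(\sigma-\delta)\norm{z-x^*}_q$, so Lemma \ref{le:inner} with $\Phi_i=\tilde g(z^i)$ gives linear convergence for every $\theta<1$. The difficulty described next comes from the nonuniqueness of the minimizer.
\end{remark}

\section{Complexity above the threshold}\label{sec:above}

On a compact domain, the problem stays solvable up to the superstability threshold, for every $p$.

\begin{theorem}\label{th:exhaustive}
Assume $\gamma$-HG$(\epsilon)$ and $\theta<1$, and let $Q$ have $\ell_q$ diameter $D<\infty$. Then an $\epsilon$-suboptimal point can be found with at most $\big(1+\frac{4LD}{(1-\theta)\sigma\epsilon}\big)^n$ calls.
\end{theorem}
\begin{proof} See Appendix A. \end{proof}

This method queries every point of a fine net. Our main theorem shows that an exponential cost is unavoidable as soon as $\theta$ exceeds $1/C_p$.

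\begin{theorem}\label{th:lower}
Let $p\in[1,\infty]$ and $1/C_p<\theta<1$. Put $n_p=n$ if $p<\infty$, and $n_p=\sqrt n$ if $p=\infty$. There are $c>0$ and $n_0$, depending only on $p$ and $\theta$, with the following property. For all $n\ge n_0$ and $\sigma,\epsilon>0$, there are a compact convex set $Q\subset\R^n$ of $\ell_q$ diameter at most $\epsilon/c$ and a random pair $(f,\tilde g)$ such that:

\noindent$(i)$ For every outcome, $f$ is convex and $2\sigma$-Lipschitz in $\ell_q$, WSM holds with modulus $\sigma$, and the function $\tilde g:Q\to\R^n$ is a $\theta\sigma$-oracle for $f$.

\noindent$(ii)$ Every method that makes at most $e^{cn_p}$ calls returns an $\epsilon$-suboptimal point with probability at most $e^{-cn_p}$.
\end{theorem}
\begin{proof} See Appendix B. \end{proof}

\begin{corollary}\label{cor}
Fix $p$, $\gamma\ge1$, $\theta>0$ and a sufficiently large constant $D_0$, depending on $p$ and $\theta$. Consider the problems \eqref{problem} satisfying $\gamma$-HG$(\epsilon)$, with $L=2\sigma$ and with $Q$ of diameter at most $D_0\epsilon$. The worst-case number of calls needed to find an $\epsilon$-suboptimal point with probability $2/3$ is as in Table \ref{tab}.
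\end{corollary}
\begin{proof} See Appendix A. \end{proof}

\begin{table}[ht]
\centering
\begin{tabular}{c|c|c|c|c}
Noise norm & $1/C_p$ & $\theta<1/C_p$ & $1/C_p<\theta<1$ & $\theta\ge1$\\ \hline
$p=2$ & $1$ & $\BO(n)$ & empty range & unsolvable\\
$1<p<\infty$, $p\ne2$ & in $(1/2,1)$ & $\BO(n)$ & $2^{\Theta(n)}$ & unsolvable\\
$p=1$ & $1/2$ & $\BO(n)$ & $2^{\Theta(n)}$ & unsolvable\\
$p=\infty$ & $1/2$ & $\BO(n)$ & between $2^{\Omega(\sqrt n)}$ and $2^{\BO(n)}$ & unsolvable
\end{tabular}
\caption{Complexity at constant accuracy. For example, $1/C_3\approx0.913$ and $1/C_4\approx0.825$.}\label{tab}
\end{table}

By Remark \ref{re:md}, for $1<p<\infty$ with $p\ne2$, the complexity in fact jumps at $\theta=1/C_p$ from a quantity bounded in $n$ to an exponential one.

\begin{remark}
Theorem \ref{th:lower} also limits stopping criteria based on small subgradients. Under WSM, every subgradient of $F$ outside $X^*$ has $\ell_p$ norm at least $\sigma=\delta/\theta$. So, for $p\ne2$ and fixed $C<C_p$, no efficient method can guarantee a point with a subgradient of norm at most $C\delta$.
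\end{remark}

\begin{remark}
We leave open the critical value $\theta=1/C_p$ and the gap between $\sqrt n$ and $n$ for $p=\infty$. When $\gamma>1$, the lower bound concerns the local condition $\gamma$-HG$(\epsilon)$. If growth of order $\gamma>1$ is assumed on all of $Q$, as in \cite{PI21}, our upper bounds apply, but we do not claim that the threshold is sharp. The constant $c$ produced by our proof is very small.
\end{remark}

\section{Construction of the hard problems}\label{sec:hard}

Fix $p$ and $1/C_p<\theta<1$. In this section and in Appendix B we use normalized products and norms. For $v,v'\in\R^N$, in any dimension $N$, put
\[
v\cdot v'=\frac1N\sum_iv_iv_i',\qquad |v|_s=\Big(\frac1N\sum_i|v_i|^s\Big)^{1/s},\qquad|v|_\infty=\max_i|v_i| .
\]
Then $|v|_s$ is nondecreasing in $s$. Subgradients refer to this product and distances to $|\cdot|_q$. We write $vv'$ for the coordinatewise product and identify scalars with constant vectors. We construct problems with $\sigma=1$ and rescale them at the end.

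\subsection{A reply that carries no information}

Since $\theta C_p>1$, approximating probabilities by rationals in \eqref{Cp} gives a vector $Y\in\R^M$, with mean $\bar Y$, such that $\theta|Y-\bar Y|_p>|Y|_p$. A common rescaling of $Y-\bar Y$ and $-\bar Y$ then gives a vector $\xi\in\R^M$ of mean zero and a scalar $m$ with
\[
|\xi-m|_p<\theta,\qquad b:=|\xi|_p>1 .
\]
By Jensen's inequality, $|m|\le|\xi-m|_p$. Choose $\zeta\in\R^M$ with $|\zeta|_q=1$ and $\xi\cdot\zeta=b$. Changing the signs of $\xi,m,\zeta$ if necessary, we may assume that the mean $\bar\zeta$ of $\zeta$ lies in $[0,1]$. Fix $\eta\in(0,1/3)$ and $H\ge1$ such that
\begin{equation}\label{eta}
|\xi-m|_p\le\theta-2\eta,\qquad(1-\eta)(1-3\eta)b\ge1,\qquad|\xi|_\infty,\ |\zeta|_\infty,\ |\zeta-\bar\zeta|_\infty\le H.
\end{equation}

These vectors already defeat every method on the unbounded domain $\R^M$. Let $\xi'$ be a random permutation of $\xi$, and let $f(x)=\max\{0,1+\xi'\cdot x\}$. This function is sharp with modulus $b>1$, and the constant vector $m$ is a valid reply everywhere. Yet $\E f(x)\ge1=f(0)$ for every fixed $x$. The geometric fact behind this example is that, in a non-Euclidean norm, a convex combination of points of the unit ball can be at distance more than $1$ from all of them; see \cite{Iva15}.

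On a compact domain, Theorem \ref{th:exhaustive} shows that the oracle must give information somewhere. We make these places hard to find by letting the reply follow a vector field with hidden zeros.

\subsection{A field with hidden zeros}

The next lemma is a variant of the constructions in \cite{HPV89,Rub16}. We give a short proof of the exact form that we need.

\begin{lemma}\label{le:brouwer}
There is an absolute constant $B_0$ such that, for every $k$, some random map $T:[-1,1]^k\to[-1,1]^k$ has the following properties. It is always $B_0$-Lipschitz in $|\cdot|_2$. If a randomized algorithm evaluates $T$ at no more than $e^{k/80000}$ points, then with probability at least $1-24e^{-k/40000}$ all these points satisfy $|y-T(y)|_2\ge1/30$.
\end{lemma}
\begin{proof} See Appendix B. \end{proof}

Now let $T$ be any $B_0$-Lipschitz self-map of $[-1,1]^k$, and define
\[
h(y)=\clip_1(y)-T(\clip_1(y)),\qquad\G=\{y\in\R^k:|h(y)|_2\ge1/30\}.
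\]

\begin{lemma}\label{le:dir}
There are $B\ge1$, depending only on $p$, and maps $\alpha,u:\G\to\R^k$, whose values at $y$ depend only on $h(y)$, such that for all $y,y'\in\G$
\begin{gather*}
|\alpha(y)|_p\le1,\qquad|u(y)|_q\le1,\qquad\alpha(y)\cdot u(y)=1,\qquad y\cdot u(y)\ge-1,\\
|\alpha(y)|_\infty\le B,\qquad|u(y)|_\infty\le B,\qquad|\alpha(y)-\alpha(y')|_2\le B|y-y'|_2 .
\end{gather*}
\end{lemma}
\begin{proof} See Appendix B. \end{proof}

\subsection{The objective function}

\textit{Constants.} Put $\beta=\eta/(6B)$. Choose $\Lambda\ge1$ and $\rho\ge3$ so large that, with $A=\rho^{3/2}$,
\begin{equation}\label{const}
e^{-\Lambda\eta^2/B^4}\le\beta,\qquad\frac{3A}{\rho^2}\le\eta,\qquad\frac{(BH)^2\rho^2}{A^2}\le\frac\beta3 .
\end{equation}
Let $\chi=\eta$ if $p\le2$, let $\chi=\eta(\eta/(2B))^{p/2-1}$ if $2<p<\infty$, and let $\chi=\eta/\sqrt k$ if $p=\infty$. Then, for $v\in\R^k$,
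\begin{equation}\label{chi}
|v|_\infty\le2B\ \text{ and }\ |v|_2\le\chi\quad\Longrightarrow\quad|v|_p\le\eta .
\end{equation}
Finally, set
\[
d_1=\frac\beta{6\Lambda A},\qquad d_0=d_1e^{-\Lambda\rho^2},\qquad\tau=\frac{\chi d_0}{16B^2\rho^2},\qquad r=\Big\lceil\frac{9H^2A^2}{\tau^2}\Big\rceil .
\]
Since $\chi\le\eta$ and $(BH)^2\le\rho\le A$, we have
\begin{equation}\label{small}
2B\tau\le\beta d_0,\qquad(BH)^2d_1\le1/2 .
\end{equation}
All these numbers depend only on $p$ and $\theta$, except $\chi,\tau,r$ when $p=\infty$. In that case $r=\BO(k)$.

\smallskip\noindent\textit{Hidden labels.} Let $n=krM^2$. Split the coordinates into $k$ blocks, and each block into $r$ cells of $M^2$ coordinates. Identify $\R^k$ with the vectors of $\R^n$ that are constant on each block. This identification preserves the normalized products and norms. Let $P:\R^n\to\R^k$ take the mean over each block.

Label each cell by an independent, uniformly random bijection onto $\{1,\dots,M\}^2$. Define $\xi^+,\zeta^+,\xi^-,\zeta^-\in\R^n$ by giving a coordinate with label $(i,j)$ the respective values $\xi_i,\zeta_i,\xi_j,\zeta_j$. For every labelling,
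\begin{equation}\label{ident}
P\xi^\pm=0,\qquad P\zeta^\pm=\bar\zeta,\qquad P(\xi^\pm\zeta^\pm)=b,\qquad P(\xi^\pm\zeta^\mp)=0 .
\end{equation}

\noindent\textit{The problem.} Let
\[
Q=\{x\in\R^n:|x|_2\le\rho,\ |x|_\infty\le A\},\qquad d(y)=d_0e^{\Lambda|y|_2^2}.
\]
Note that $P(Q)\subset Q$. On $Q$ we have $d_0\le d\le d_1$, and $\nabla d(y)=2\Lambda d(y)y$ satisfies $|\nabla d(y)|_\infty\le\beta/3$. For $y\in\G\cap Q$, define
\[
a_y=\alpha(y)_+\xi^+-\alpha(y)_-\xi^-,\qquad\ell_y(x)=a_y\cdot x+d(y)+\nabla d(y)\cdot(x-y).
\]
With the convention $\max\emptyset=-\infty$, put
\begin{equation}\label{f}
f_0=\max_{y\in\G\cap Q}\ell_y,\qquad K=\{x\in Q:f_0(x)\le0\},\qquad f=\max\{f_0,\dist_K\}.
\end{equation}
The role of $d$ is to reconcile an arbitrary field $\alpha$ with convexity. Its slope is small enough to be absorbed in the noise. At the same time, its tangent planes taken at distant points are at most a small fraction of $d$ itself. As a result, only the affine functions $\ell_y$ with $y$ near $Px$ matter at a query $x$.

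Call $x\in Q$ \emph{typical} if $|P(vx)|_2\le\tau$ for each of the four vectors $v\in\{\xi^+,\xi^-,\zeta^+-\bar\zeta,\zeta^--\bar\zeta\}$.

\begin{lemma}\label{le:typical}
Each fixed $x\in Q$ is typical with probability at least $1-4e^{-k}$.
\end{lemma}
\begin{proof} See Appendix B. \end{proof}

\begin{lemma}\label{le:key}
The following hold for every labelling.

\noindent$(i)$ The set $K$ is nonempty, and $f$ is convex and $2$-Lipschitz in $|\cdot|_q$. Problem \eqref{problem} has $F^*=0$ and $X^*=K$, and it satisfies WSM with modulus $1$.

\noindent$(ii)$ If $x\in Q$ is typical and $y=Px\in\G$, then $|f(x)-d(y)|\le\eta d(y)$, and $|g-m\alpha(y)|_p\le\theta$ for some $g\in\partial f(x)$.
\end{lemma}
\begin{proof} See Appendix B. \end{proof}

So the oracle may reply $m\alpha(Px)$, which does not depend on the labels. To learn anything about them, a method must either guess an atypical point or find an approximate fixed point of $T$. The oracle could also return $d(Px)$, and $\eta$ may be taken arbitrarily small. Hence Theorem \ref{th:lower} remains true if $F(x)-F^*$ is supplied with any fixed relative accuracy, with $c$ and $n_0$ then depending on that accuracy.

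\section*{Appendix A}

\begin{proof}[Proof of Lemma \ref{le:growth}]
Let $x\in Q$, let $z\in X^*$ be nearest to $x$, and put $t=\epsilon/\dist_{X^*}(x)\le1$. The point $x'=z+t(x-z)$ is at distance exactly $\epsilon$ from $X^*$. By growth and convexity, $\sigma\epsilon\le F(x')-F^*\le t(F(x)-F^*)$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{le:omega}]
For $q\in\{1,\infty\}$ this is the triangle inequality. Let $1<q<\infty$, write $C=C_p=C_q$, and put $\varphi(z)=C^q|z|^q-|z-1|^q$ for real $z$. By \eqref{Cp}, $\E\varphi(Z)\ge0$ whenever $Z$ is finitely valued with $\E Z=1$. For a variable with two values $z_1<1<z_2$, this reads
\[
\frac{\varphi(z_1)}{z_1-1}\le\frac{\varphi(z_2)}{z_2-1}.
\]
The infimum of the right side is $\kappa$. Since also $\varphi(1)\ge0$, we get $\varphi(z)\ge\kappa(z-1)$ for all $z$. Taking $z=0$ gives $\kappa\ge1$. Taking $z=p$ gives $\kappa\le C^qp^q/(p-1)=qC^qp^{q-1}\le eqC^q$. By homogeneity,
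\[
|z-s|^q+\kappa\sign(s)|s|^{q-1}(z-s)\le C^q|z|^q\qquad\forall z,s\in\R,
\]
where the case $s=0$ holds because $C\ge1$. Summing over coordinates and dividing by $qC^{q-1}$ gives, for vectors with $\norm z_q\le1$,
\[
\frac{\norm{z-x}_q^q}{qC^{q-1}}+\langle\nabla\omega(x),z-x\rangle\le\frac Cq .
\]
Young's inequality $a\le a^q/(qC^{q-1})+C/p$ yields the first claim. For the second, $\norm{\nabla\omega(x)}_p=\kappa\norm x_q^{q-1}/(qC^{q-1})\le eC\le6$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{le:inner}]
By the minimax theorem, $\min_\lambda\operatorname{res}(\lambda)$ equals $v:=\max_{z\in W_0}\min_i\langle\Phi_i,z^i-z\rangle$. We may assume $v>0$. Then no $\Phi_i$ is constant on $W_0$, and the dimension $n'$ of $W_0$ satisfies $1\le n'\le n$. Let $\bar z$ attain the maximum, and put $t=v/V\le1$. Every $z'\in\bar z+t(W_0-\bar z)$ satisfies $\langle\Phi_i,z'-z^i\rangle\le-v+tV=0$ for all $i$, so it lies in $W_N$. Comparing $n'$-dimensional volumes, Gr\"unbaum's inequality gives $t^{n'}\le(1-1/e)^N\le e^{-N/3}$. Hence $t\le e^{-N/(3n)}$.
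\end{proof}

\begin{proof}[Proof of Theorem \ref{th:upper}]
We prove by induction that $\dist_{X^*}(x^t)\le\max\{\epsilon,R_t\}$. If epoch $t$ is executed, then $R_t>\epsilon$, so $W_0$ contains some $z\in X^*$. By convexity and \eqref{oracle},
\begin{align*}
f(z^i)-F^*&\le\langle\tilde g(z^i),z^i-z\rangle+\delta\norm{z-z^i}_q\\
&=\langle\Phi_i,z^i-z\rangle+\delta\Big(\norm{z-z^i}_q+\Big\langle\nabla\omega\Big(\frac{z^i-x^t}{R_t}\Big),z-z^i\Big\rangle\Big)\\
&\le\langle\Phi_i,z^i-z\rangle+C_p\delta R_t .
\end{align*}
The last step applies Lemma \ref{le:omega} to $(z^i-x^t)/R_t$ and $(z-x^t)/R_t$. Since $\norm{\Phi_i}_p\le L+7\delta$, Lemma \ref{le:inner} with $V=2R_t(L+7\delta)$ gives $\operatorname{res}(\lambda)\le\Delta\sigma R_t/2$. Averaging with the weights $\lambda_i$, we obtain
\[
F(x^{t+1})-F^*\le(C_p\theta+\Delta/2)\sigma R_t=\sigma R_{t+1}.
\]
Lemma \ref{le:growth} completes the induction. The number of epochs follows from $R_t\le e^{-\Delta t/2}R_0$.
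\end{proof}

\begin{proof}[Proof of Theorem \ref{th:exhaustive}]
Let $s=(1-\theta)\sigma\epsilon/(2L)$. Query all points of a maximal set $\{z^i\}\subset Q$ with pairwise distances at least $s$. A volume comparison shows that there are at most $(1+2D/s)^n$ of them. Let $\phi_i(x)$ be proportional to $\max\{0,s-\norm{x-z^i}_q\}$, with $\sum_i\phi_i=1$ on $Q$. The field $G(x)=\sum_i\phi_i(x)\tilde g(z^i)$ is continuous and known to the method. By Brouwer's theorem, the map sending $x$ to the Euclidean projection of $x-G(x)$ onto $Q$ has a fixed point $\hat x$, which the method returns. It satisfies $\langle G(\hat x),\hat x-z\rangle\le0$ for all $z\in Q$.

Let $z\in X^*$ be nearest to $\hat x$, and let $g_i\in\partial f(z^i)$ be as in \eqref{oracle}. Only points $z^i$ within distance $s$ of $\hat x$ have positive weight. Therefore
\[
F(\hat x)-F^*\le Ls+\sum_i\phi_i(\hat x)\langle g_i,z^i-z\rangle\le2Ls+\sum_i\phi_i(\hat x)\langle g_i,\hat x-z\rangle\le2Ls+\delta\dist_{X^*}(\hat x).
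\]
If $\dist_{X^*}(\hat x)>\epsilon$, Lemma \ref{le:growth} gives $(1-\theta)\sigma\dist_{X^*}(\hat x)\le2Ls=(1-\theta)\sigma\epsilon$, a contradiction.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor}]
For $\theta<1$, combine Theorems \ref{th:upper}, \ref{th:exhaustive} and \ref{th:lower} with the observation after Lemma \ref{le:growth}. For $\theta\ge1$, the reply $0$ is valid for every function $f(x)=\sigma\norm{x-x^*}_q$. If $x^*$ is one of two points at distance more than $2\epsilon$, no method succeeds with probability $2/3$ in both cases.
\end{proof}

\section*{Appendix B}

\begin{proof}[Proof of Lemma \ref{le:brouwer}]
\textit{The map.} Call a list $e_0,\dots,e_J\in\{-1,1\}^k$ \emph{separated} if $|e_i\cdot e_l|\le0.01$ for $i\ne l$. If the list is not separated, put $T_J=0$. Otherwise, let $\Gamma:\R\to[-1,1]^k$ be the path with $\Gamma(i)=e_i$ that is affine between consecutive integers and constant on $(-\infty,0]$ and on $[J,\infty)$. Put
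\[
\varrho(y)=30\min_t|y-\Gamma(t)|_2,\qquad c_l(y)=\max\{0,y\cdot e_l-1/4\}.
\]
Suppose $|y-\Gamma(t)|_2\le0.1$ with $t\in[i,i+1]\subset[0,J]$. Then
\begin{equation}\label{edge}
\max\{y\cdot e_i,\ y\cdot e_{i+1}\}\ge0.39,\qquad y\cdot e_l\le0.11\quad\text{for }l\notin\{i,i+1\}.
\end{equation}
So on the tube $\{\varrho\le3\}$ we have $\sum_lc_l\ge0.14$, and $s(y)=\sum_llc_l(y)/\sum_lc_l(y)$ lies in $[i,i+1]$. Writing $s=s(y)$ and $\varrho=\varrho(y)$, define
\[
T_J(y)=\begin{cases}
\Gamma(s+4),&\varrho\le1,\\
\Gamma(s+4(3-2\varrho)),&1\le\varrho\le2,\\
(3-\varrho)\Gamma(s-4)+(\varrho-2)e_0,&2\le\varrho\le3,\\
e_0,&\varrho\ge3.
\end{cases}
\]

\textit{Lipschitz continuity.} The cube has diameter $2$, so it suffices to consider $|y-y'|_2\le0.1$. If $\varrho(y')\ge3$, then
\[
|T_J(y)-T_J(y')|_2\le2\max\{0,3-\varrho(y)\}\le60|y-y'|_2 .
\]
If both points are in the tube, take $i$ as in \eqref{edge} for $y$. Then $y'\cdot e_l\le0.21$ for $l\notin\{i,i+1\}$. At both points, therefore, $s=i+c_{i+1}/(c_i+c_{i+1})$ with denominator at least $0.14$. Hence $|s(y)-s(y')|$ is at most an absolute constant times $|y-y'|_2$. Finally, the formula for $T_J$ is Lipschitz in $(s,\varrho)$ with an absolute constant.

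\textit{Locality and displacement.} Let the list be separated and $0\le j\le J-4$. We claim that
\begin{equation}\label{local}
y\cdot e_l\le0.01\ \text{ for all }l>j\quad\Longrightarrow\quad T_J(y)=T_{j+4}(y)\ \text{ and }\ |y-T_J(y)|_2\ge1/30,
\end{equation}
where $T_{j+4}$ is built from $e_0,\dots,e_{j+4}$. By \eqref{edge}, every edge within $0.1$ of $y$ has $i\le j$. So $\min\{\varrho(y),3\}$ is the same for both lists. In the tube, $s(y)$ is also the same for both, and it is at most $j$. This proves the equality.

For the inequality, suppose first that $\varrho\in[1,2]$, or $\varrho\ge3$, or $\varrho\in(2,3)$ and $s\le5$. Then $T_J(y)$ lies on the path, while $y$ is at distance at least $1/30$ from it. The remaining cases are $\varrho<1$, and $\varrho\in(2,3)$ with $s>5$. There $T_J(y)$ is a convex combination of vertices other than $e_i$ and $e_{i+1}$, so \eqref{edge} gives $|y-T_J(y)|_2\ge0.38$.

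\textit{Queries.} Let $N=\lfloor e^{k/80000}\rfloor$ and $J=4N$. Draw $e_0,\dots,e_J$ independently and uniformly, and let $T=T_J$. Consider the auxiliary run of the algorithm in which the $\nu$-th query $y^\nu$ is answered by $T_{4\nu}(y^\nu)$. Then $y^\nu$ is independent of the vertices $e_l$ with $l>4(\nu-1)$. By Hoeffding's inequality, outside an event of probability at most
\[
\big(J(J+1)+NJ\big)e^{-k/20000}\le24N^2e^{-k/20000}\le24e^{-k/40000},
\]
the list is separated and $y^\nu\cdot e_l\le0.01$ for all such $\nu$ and $l$. Apply \eqref{local} with $j=4(\nu-1)$. By induction on $\nu$, the auxiliary run coincides with the run on $T$, and all its queries satisfy $|y^\nu-T(y^\nu)|_2\ge1/30$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{le:dir}]
The map $h$ is $(1+B_0)$-Lipschitz in $|\cdot|_2$, and $|h|_\infty\le2$. On $\G$ we have $|h|_p\ge|h|_1\ge|h|_2^2/2\ge1/1800$.

For $p<\infty$, take $\alpha=h/|h|_p$ and $u_j=\sign(h_j)|\alpha_j|^{p-1}$, with $u_j=0$ if $h_j=0$. For two values $h,h'$ taken on $\G$, we have $\big||h|_p^p-|h'|_p^p\big|\le p2^{p-1}|h-h'|_2$. As both norms are at least $1/1800$, this gives $\big||h|_p-|h'|_p\big|\le3600^{p-1}|h-h'|_2$. So $\alpha$ is Lipschitz with a constant depending only on $p$.

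For $p=\infty$, let $S=\{j:|h_j|\ge1/60\}$. From $1/900\le|h|_2^2\le1/3600+4|S|/k$ we get $|S|\ge k/4800$. Take $\alpha=\clip_1(60h)$, which is Lipschitz. Put $u_j=\sign(h_j)k/|S|$ on $S$ and $u_j=0$ elsewhere.

In both cases $|\alpha|_p\le1$, $|u|_q\le1$ and $\alpha\cdot u=1$, and all entries are bounded in terms of $p$. If $|y_j|>1$, then $y_jh_j\ge0$ because $T$ takes values in the cube, and so $y_ju_j\ge0$. Hence $y\cdot u\ge\clip_1(y)\cdot u\ge-|u|_1\ge-1$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{le:typical}]
Fix one of the four vectors $v$. The entries $Z_1,\dots,Z_k$ of $P(vx)$ are independent. Each is the mean of $r$ independent cell averages, which are centered and bounded by $HA$. Hoeffding's inequality gives $\Pr\big(e^{rZ_j^2/(4H^2A^2)}>s\big)\le2s^{-2}$ for $s\ge1$. Thus $\E e^{rZ_j^2/(4H^2A^2)}\le3$. By Markov's inequality and the choice of $r$,
\[
\Pr\Big(\sum_jZ_j^2>k\tau^2\Big)\le3^ke^{-rk\tau^2/(4H^2A^2)}\le3^ke^{-9k/4}\le e^{-k}.
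\]
A union bound over the four vectors finishes the proof.
\end{proof}

\begin{proof}[Proof of Lemma \ref{le:key}]
In each block, at most one of $\alpha(y)_+$ and $\alpha(y)_-$ is nonzero. So, for all $y\in\G\cap Q$,
\begin{equation}\label{abounds}
|a_y-m\alpha(y)|_p\le|\xi-m|_p\le\theta-2\eta,\qquad|a_y|_p\le2(\theta-2\eta),\qquad|a_y|_\infty\le BH.
\end{equation}
Let $w=(\zeta^+-\zeta^-)/2$. Then $|w|_q\le1$, $|w|_\infty\le H$ and $Pw=0$. Since $1=\alpha(y)\cdot u(y)\le B|\alpha(y)|_1$, the identities \eqref{ident} give
\begin{equation}\label{aw}
a_y\cdot w=\frac b2|\alpha(y)|_1\ge\frac1{2B}.
\end{equation}

$(i)$ The point $x=-2Bd_1w$ has $|x|_\infty\le1$ by \eqref{small}, so it lies in $Q$. For every $y\in\G\cap Q$ it satisfies $\ell_y(x)\le-d_1+d(y)-\nabla d(y)\cdot y\le0$. Thus $K$ is nonempty, and it is closed and convex. By \eqref{abounds}, each $\ell_y$ has a gradient of norm $|a_y+\nabla d(y)|_p\le2$. The remaining claims follow from \eqref{f}.

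\smallskip
$(ii)$ Let $x$ be typical, with $y=Px\in\G$. Write $d=d(y)$ and $u=u(y)$. For an arbitrary $y'\in\G\cap Q$, put $t=|y-y'|_2\le2\rho$.

\smallskip\noindent\textit{Step 1: the value of $f_0$.} We have $a_{y'}\cdot x=\alpha(y')_+\cdot P(\xi^+x)-\alpha(y')_-\cdot P(\xi^-x)$. Typicality, Lemma \ref{le:dir} and \eqref{small} give
\begin{equation}\label{hidden}
|a_{y'}\cdot x|\le2B\tau\le\beta d,\qquad|(a_{y'}-a_y)\cdot x|\le2B\tau t .
\end{equation}
Since $\nabla d(y')$ is constant on blocks and $1+s\le e^s$,
\begin{equation}\label{tangent}
d(y')+\nabla d(y')\cdot(x-y')=d(y')\big(1+2\Lambda y'\cdot(y-y')\big)\le d\,e^{-\Lambda t^2},
\end{equation}
with equality for $y'=y$. Hence $|f_0(x)-d|\le\beta d\le\eta d$.

\smallskip\noindent\textit{Step 2: a nearby feasible point.} We will show that $\dist_K(x)\le(1-\eta)d$. Put
\[
U=u_+\zeta^+-u_-\zeta^-,\qquad V=(1-3\eta)U+\eta w+\frac{3x}{\rho^2},\qquad z^0=x-dV,\qquad z=\clip_A(z^0).
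\]
The first term of $V$ enforces the constraints $\ell_{y'}\le0$ with $y'$ near $y$. The second enforces the others, and the third keeps the point in the Euclidean ball.

We have $|U|_q\le1$, $|U|_\infty\le BH$ and $3|x|_\infty/\rho^2\le\eta$. Therefore $|V|_q\le1-\eta$ and $|V|_\infty\le BH$. Since $|x|_\infty\le A$, clipping moves no coordinate away from $x$, and so
\begin{equation}\label{near}
|z-x|_1\le|z-x|_q\le(1-\eta)d .
\end{equation}
Typicality gives $x\cdot w\ge-\tau$ and $x\cdot U\ge\bar\zeta\,(y\cdot u)-2B\tau\ge-1-2B\tau$. Thus $x\cdot V\ge-2+3|x|_2^2/\rho^2$. By \eqref{small},
\[
|z^0|_2^2\le\Big(1-\frac{6d}{\rho^2}\Big)|x|_2^2+4d+(BH)^2d^2\le\rho^2-6d+4d+d\le\rho^2 .
\]
It follows that $z\in Q$. It also follows that at most a fraction $\rho^2/A^2$ of the coordinates are clipped. Each of them moves by at most $BHd$, so \eqref{const} and \eqref{abounds} give
\begin{equation}\label{clipped}
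|a_{y'}\cdot(z-z^0)|\le(BH)^2d\,\rho^2/A^2\le\beta d/3 .
\end{equation}

\noindent\textit{Step 3: the point $z$ is optimal.} By \eqref{ident} and Lemma \ref{le:dir},
\[
a_{y'}\cdot U=b\big(\alpha(y')_+\cdot u_++\alpha(y')_-\cdot u_-\big)\ge b\max\{0,\alpha(y')\cdot u\}\ge b\max\{0,1-B^2t\}.
\]
By \eqref{aw}, $\eta\,a_{y'}\cdot w\ge3\beta$. By \eqref{hidden}, with $\rho\ge3$ and $d\le1$, we have $3|a_{y'}\cdot x|/\rho^2\le\beta/3$. Hence
\[
a_{y'}\cdot V\ge(1-3\eta)b\max\{0,1-B^2t\}+3\beta-\beta/3 .
\]
Now write
\[
\ell_{y'}(z)=\ell_{y'}(x)-d\,(a_{y'}\cdot V)+a_{y'}\cdot(z-z^0)+\nabla d(y')\cdot(z-x).
\]
The first term is at most $d(e^{-\Lambda t^2}+\beta)$, by \eqref{hidden} and \eqref{tangent}. Each of the last two is at most $\beta d/3$, by \eqref{clipped} and \eqref{near}. Altogether,
\[
\ell_{y'}(z)/d\le e^{-\Lambda t^2}-(1-3\eta)b\max\{0,1-B^2t\}-\beta .
\]
If $t\le\eta/B^2$, the right side is at most $1-(1-3\eta)(1-\eta)b\le0$, by \eqref{eta}. If $t>\eta/B^2$, it is at most $e^{-\Lambda\eta^2/B^4}-\beta\le0$, by \eqref{const}. So $z\in K$. With \eqref{near} and Step 1, this gives $\dist_K(x)\le(1-\eta)d\le f_0(x)$. Hence $f(x)=f_0(x)$, which proves the claim about $f(x)$.

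\smallskip\noindent\textit{Step 4: the subgradient.} By compactness, some $y'\in\G\cap Q$ has $\ell_{y'}(x)=f_0(x)=f(x)$. Since $f\ge\ell_{y'}$ on $\R^n$, the vector $g=a_{y'}+\nabla d(y')$ belongs to $\partial f(x)$. From $\ell_{y'}(x)\ge\ell_y(x)$, \eqref{hidden} and \eqref{tangent}, we get
\[
d_0\big(1-e^{-\Lambda t^2}\big)\le2B\tau t .
\]
The function $s\mapsto1-e^{-\Lambda s}$ is concave, vanishes at $0$, and is at least $1/2$ at $s=4\rho^2$. So $1-e^{-\Lambda t^2}\ge t^2/(8\rho^2)$, and therefore $t\le16B\rho^2\tau/d_0=\chi/B$. Then $|\alpha(y')-\alpha(y)|_2\le\chi$, and \eqref{chi} gives $|\alpha(y')-\alpha(y)|_p\le\eta$. Using \eqref{abounds} and $|m|\le1$, we conclude that
\[
|g-m\alpha(y)|_p\le|a_{y'}-m\alpha(y')|_p+|m|\,|\alpha(y')-\alpha(y)|_p+|\nabla d(y')|_\infty\le(\theta-2\eta)+\eta+\eta=\theta.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:lower}]
First let $n=krM^2$. Draw $T$ from Lemma \ref{le:brouwer}, draw the labels independently of $T$, and define $f$ by \eqref{f}. The set $Q$ depends on neither. Let $\tilde g(x)=m\alpha(Px)$ if $x$ is typical and $Px\in\G$. At all other points, let $\tilde g(x)$ be the subgradient of least Euclidean norm. By Lemma \ref{le:key}, this is a $\theta$-oracle for a $2$-Lipschitz problem satisfying WSM with modulus $1$.

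Let $N=\lfloor e^{k/80000}\rfloor$. Consider a method making at most $N-1$ calls, and count its output as one more query. In an auxiliary run with the same internal randomness, answer each query $x$ by $m\alpha(Px)$ if $Px\in\G$, and by $0$ otherwise. Each such reply can be computed from the single value $T(\clip_1(Px))$. By Lemma \ref{le:brouwer}, all queries of this run satisfy $Px\in\G$, except with probability at most $24e^{-k/40000}$. The auxiliary run is also independent of the labels. By Lemma \ref{le:typical}, all its queries are typical, except with probability at most $4Ne^{-k}\le4e^{-k/40000}$.

Outside these two events, every auxiliary reply equals the reply of $\tilde g$. By induction on the number of calls, the true run coincides with the auxiliary one. By Lemma \ref{le:key}, its output $x$ satisfies $f(x)\ge(1-\eta)d_0>d_0/2$. Since $f$ is $2$-Lipschitz and vanishes on $K$, we get $\dist_K(x)>d_0/4$. So the method comes within $d_0/4$ of $X^*$ with probability at most $28e^{-k/40000}$. The diameter of $Q$ is at most $2A$, and the ratio $8A/d_0$ of these two lengths depends only on $p$ and $\theta$.

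It remains to rescale. For the standard product and norms, the function $n^{1/q}f$ with replies $n^{-1/p}\tilde g$ has sharpness modulus $1$, Lipschitz constant $2$ and error $\theta$. All distances are multiplied by $n^{1/q}$. Next, the change $(f(x),\tilde g(x),Q)\mapsto(\sigma\lambda f(x/\lambda),\sigma\tilde g(x/\lambda),\lambda Q)$, with a suitable $\lambda>0$, gives any prescribed $\sigma$ and $\epsilon$.

For general $n$, take the largest $k$ with $krM^2\le n$. Fix the remaining coordinates to zero in $Q$, and let $f$ ignore them. Recall that $r$ is constant for $p<\infty$ and $r=\BO(k)$ for $p=\infty$. Hence $k=\Omega(n_p)$, and the theorem follows for sufficiently small $c$ and large $n_0$.
\end{proof}

\end{document}
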